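# Crossing the Weak Minty Threshold in Regular Zero-Sum Games with a Reflected Nikaido-Isoda Function

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods can find First-order Nash Equilibria (FNE) of nonconvex-nonconcave zero-sum games that have an $L$-Lipschitz gradient and satisfy the weak Minty condition with parameter $\rho<1/L$. It has been conjectured that $\rho L=1$ cannot be passed. We show that the answer depends on a qualitative regularity property of the game. If the strategy sets are compact and convex, a single-loop method finds an $\epsilon$-FNE with $O(\epsilon^{-2})$ exact gradient evaluations, independently of the dimension, for every fixed $\rho L<(4+3\sqrt2)/8\approx1.03$. If the game is unconstrained and its payoff is twice differentiable at the weak Minty solution, the same holds for $\rho L<3\sqrt2/4\approx1.06$. The method is based on a Regularized Nikaido-Isoda (RNI) function whose proximal center is reflected through a moving anchor. Without such regularity the conjectured threshold is exact: for unconstrained games with $\rho L=1$, every randomized algorithm needs exponentially many queries in the dimension. We do not know whether the constants $1.03$ and $1.06$ are optimal.

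## 1 INTRODUCTION

We study the two-player zero-sum game

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are closed convex sets, and the payoff $f$ need not be convex in $x$ or concave in $y$. Write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^d$, and define

$$F(z)=(\nabla_xf(z),-\nabla_yf(z)),\qquad T(z)=F(z)+N_{\mathcal Z}(z),$$

where $N_{\mathcal Z}$ is the normal cone. A point $z\in\mathcal Z$ is a *First-order Nash Equilibrium (FNE)* if $0\in T(z)$. It is an *$\epsilon$-FNE* if $\operatorname{res}(z):=\operatorname{dist}(0,T(z))\le\epsilon$.

Finding such points takes exponentially many queries in general (Bernasconi et al., 2026), so some structure is needed. A standard assumption is the *weak Minty condition*. It asks for one FNE $z^*$ and a number $\rho\ge0$ such that

$$\langle v,z-z^*\rangle\ge-\rho\|v\|^2\qquad\text{for all } z\in\mathcal Z,\ v\in T(z).\tag{2}$$

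When $F$ is $L$-Lipschitz, the known first-order guarantees under (2) require $\rho L<1$, for a natural reason. Condition (2) makes a proximal step productive only when its stepsize exceeds $\rho$. The proximal subproblem is guaranteed to be monotone only when the stepsize is at most $1/L$. The two requirements conflict as soon as $\rho L\ge1$. This paper asks whether the conflict reflects the complexity of the problem or only the limits of existing methods.

### 1.1 Related Work

**Methods under the Weak Minty Condition.** Condition (2) was introduced by Diakonikolas et al. (2021), who obtained an $O(\epsilon^{-2})$ bound for $\rho L<1/8$ in our normalization. The range was extended to $\rho L<1/2$ by Pethick et al. (2022), who also allowed constraints, and to about $0.63$ by Fan et al. (2024). The closest result to ours is that of Alacaoglu et al. (2024). They reach $\rho L<1$ with $\widetilde O(\epsilon^{-2})$ evaluations, and they record the conjecture that first-order methods cannot tolerate $\rho>1/L$.

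Gorbunov et al. (2023) give divergence examples for particular methods. Proximal point methods can handle larger $\rho$ if the nonmonotone proximal subproblems are solved by an oracle (Evens et al., 2023). These analyses treat $F$ as a general operator and do not use the fact that it comes from a single payoff.

**Merit Function-Based Methods.** Tsaknakis and Hong (2021) proposed minimizing the RNI function of a nonconvex zero-sum game over compact sets. They showed that it is smooth and that its global minimizers are the FNEs. Their algorithm approaches a stationary point of the RNI function, which need not be an FNE.

Merit functions give global guarantees under nondegeneracy assumptions. Examples are the Hamiltonian method for sufficiently bilinear games (Abernethy et al., 2019) and the paired Moreau envelopes of Su et al. (2026). The latter work assumes that $\nabla f$ is bi-Lipschitz on $\mathbb R^d$. That assumption allows large $\rho L$, but it restricts every pair of points. Condition (2) compares points only with $z^*$, and it permits singular Hessians and non-injective gradients.

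### 1.2 Contributions

We modify the RNI function so that its stationary points are useful even when they are not equilibria. Each one yields a half-space that separates the current anchor from $z^*$. The results are as follows, where $D$ is the initial distance to $z^*$.

- **Compact games.** If $\mathcal Z$ is compact, $O(L^2D^2/\epsilon^2)$ gradient evaluations suffice for every fixed $\rho L<(4+3\sqrt2)/8$. In this condition $L$ can be replaced by the weak convexity modulus $\ell\le L$, with a constant that then depends on $L/\ell$ (Theorem 1).
- **Unconstrained games.** If $\mathcal Z=\mathbb R^d$ and $F$ is differentiable at $z^*$, the same bound holds for every fixed $\rho L<3\sqrt2/4$. No second derivative is evaluated, and no modulus of continuity of the Hessian enters the bound (Corollary 1).
- **A lower bound without regularity.** For unconstrained games with a Lipschitz gradient and $\rho L=1$, randomized algorithms need $\Omega\big((LD/8\epsilon)^{d-1}\big)$ queries (Theorem 2). The range of Alacaoglu et al. (2024) is therefore optimal for this class.

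| Class of games satisfying (2) | $\rho L$ | Number of queries |
|---|---|---|
| Any Lipschitz operator (Alacaoglu et al., 2024) | $<1$ | $\widetilde O(\epsilon^{-2})$ |
| Zero-sum, compact sets | $\le1.03$ | $O(\epsilon^{-2})$ |
| Zero-sum, unconstrained, $F$ differentiable at $z^*$ | $\le1.06$ | $O(\epsilon^{-2})$ |
| Zero-sum, unconstrained, $F$ only Lipschitz | $=1$ | exponential in $d$ |
| General-sum, unconstrained, $F$ affine, deterministic methods | $=1$ | $\Omega(d)$ |

Table 1: Complexity near the threshold. The three middle rows are the results of this paper. The last row is a classical example, recalled in Proposition 3.

## 2 REFLECTED NIKAIDO-ISODA APPROACH FOR FNE

### 2.1 Reflected RNI Formulation

We work under the following assumptions.

**Assumption 1.** *The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex. The payoff $f$ is continuously differentiable near $\mathcal Z$, and $F$ is $L$-Lipschitz on $\mathcal Z$. For some $\ell\in(0,L]$, the function $f(x,y)+\frac\ell2\|x\|^2-\frac\ell2\|y\|^2$ is convex-concave on $\mathcal Z$.*

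The last requirement always holds with $\ell=L$.

**Assumption 2.** *There is an FNE $z^*$ that satisfies (2).*

**Assumption 3 (regularity).** *Either $\mathcal Z$ is compact, or $z^*$ is an interior point of $\mathcal Z$ at which $F$ is differentiable.*

We treat two variants together, indexed by $\tau\in\{0,1\}$. The variant $\tau=0$ applies to any $\mathcal Z$. The variant $\tau=1$ is used only when $\mathcal Z=\mathbb R^d$. Let

$$s=3-2\sqrt2,\qquad\text{so that}\qquad 1+s^2=6s,\qquad 1-s^2=4\sqrt2\,s.\tag{3}$$

Set $\ell_0=\ell$, $\ell_1=L$ and

$$\rho_\tau=\frac{1+\tau s^2}{1-s^2},\qquad\text{that is,}\qquad \rho_0=\frac{4+3\sqrt2}{8},\qquad\rho_1=\frac{3\sqrt2}{4}.$$

If $\rho\ell_\tau<\rho_\tau$, there are $\lambda>0$ and $\delta\in(0,1)$ such that

$$\ell_\tau\le(1-\delta)\lambda,\qquad \rho\lambda\le\rho_\tau-\delta.\tag{4}$$

Replacing $f$ by $f/\lambda$ divides $T$, $L$ and $\ell$ by $\lambda$, and multiplies $\rho$ by $\lambda$. **The definitions, lemmas, propositions and algorithm of Sections 2 and 3 assume (4) with $\lambda=1$.**

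For $z=(x,y)$ and $\bar z=(\bar x,\bar y)$ in $\mathcal Z$, the Nikaido-Isoda bifunction is

$$\Psi(z,\bar z)=f(x,\bar y)-f(\bar x,y).$$

The RNI function is $\max_{\bar z\in\mathcal Z}\{\Psi(z,\bar z)-\frac12\|\bar z-z\|^2\}$. Given an anchor $c\in\mathbb R^d$, we move its proximal center from $z$ to $c-s(z-c)$, which lies on the other side of the anchor. With $e=z-c$ and $\bar e=\bar z-c$, define

$$q_0=2s\|e\|^2-\tfrac12\|\bar e+se\|^2,\qquad q_1=\frac{\|e-s\bar e\|^2-2\|\bar e+se\|^2}{24s}.$$

We parametrize the pair $(z,\bar z)$ by an outer variable $u\in\mathcal Z$ and an inner variable $w\in\mathcal Z$:

$$(z,\bar z)=(u,w)\quad\text{if }\tau=0,\qquad\quad (z,\bar z)=\frac{(u+sw,\ w-su)}{\sqrt{6s}}\quad\text{if }\tau=1.\tag{5}$$

By (3), both changes of variables are orthogonal. The *reflected RNI function* is

$$P(u,c)=\max_{w\in\mathcal Z}G(u,w,c),\qquad G(u,w,c)=\Psi(z,\bar z)+q_\tau(e,\bar e).\tag{6}$$

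In both variants the Hessian of $q_\tau$ in $w$ is $-I$. For $\tau=0$, the function $\Psi$ is $\ell$-weakly concave in $w$. For $\tau=1$ it is $L$-weakly concave in $w$, because $\nabla\Psi$ is $L$-Lipschitz. Hence $G$ is $\delta$-strongly concave in $w$, and the maximum in (6) is attained at a unique point $B(u,c)$.

### 2.2 Properties of the Reflected Formulation

The gradient of $\Psi$ is computed at the two *cross points* $z_1=(x,\bar y)$ and $z_2=(\bar x,y)$. For $n\in N_{\mathcal Z}(z)$ and $\bar n\in N_{\mathcal Z}(\bar z)$, put

$$v=\nabla_z\Psi(z,\bar z)+n,\qquad \bar v=-\nabla_{\bar z}\Psi(z,\bar z)+\bar n,\qquad R^2=\|v\|^2+\|\bar v\|^2.\tag{7}$$

These vectors inherit the properties of $T$.

**Lemma 1.** *Under Assumptions 1 and 2:*

1. $\operatorname{res}(z_1)\le R$.
2. $\langle v,z-z^*\rangle+\langle\bar v,\bar z-z^*\rangle\ge-\rho R^2$.
3. $\langle v-\bar v,z-\bar z\rangle\ge-\ell\|z-\bar z\|^2$. *If $\mathcal Z=\mathbb R^d$, then also* $\|v-\bar v\|\le L\|z-\bar z\|$.

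*Proof.* We have

$$\nabla_z\Psi=(\nabla_xf(z_1),-\nabla_yf(z_2)),\qquad -\nabla_{\bar z}\Psi=(\nabla_xf(z_2),-\nabla_yf(z_1)).$$

The normal cone of a product is the product of the normal cones. Therefore $v_1=(v_x,\bar v_y)$ belongs to $T(z_1)$, and $v_2=(\bar v_x,v_y)$ belongs to $T(z_2)$. Since $\|v_1\|^2+\|v_2\|^2=R^2$, the first claim follows.

Every quantity in the other two claims is unchanged when $(z,v),(\bar z,\bar v)$ are replaced by $(z_1,v_1),(z_2,v_2)$. The second claim is then the sum of (2) at $z_1$ and at $z_2$. The third follows from the monotonicity of $T+\ell I$ and the Lipschitz continuity of $F$. □

We measure the stationarity of $(u,w)$ by

$$\eta=\big\|\big(\nabla_uG(u,w,c)+n,\ -\nabla_wG(u,w,c)+\bar n\big)\big\|.\tag{8}$$

For $\tau=1$ the normal vectors are zero. The main property of the formulation is that a nearly stationary pair gives a descent direction for the distance from $c$ to $z^*$.

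**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. There is an absolute constant $C_0$ such that, for all $u,w,c,n,\bar n$,*

$$\|(e,\bar e)\|\le C_0(R+\eta),\tag{9}$$

$$\langle v+\bar v,\,c-z^*\rangle\ge\frac\delta2R^2-\frac{C_0}{\delta}\eta^2.\tag{10}$$

*Proof.* Let $\xi=v+\nabla_eq_\tau$ and $\bar\xi=\bar v-\nabla_{\bar e}q_\tau$. Since (5) is orthogonal, $\|(\xi,\bar\xi)\|=\eta$. The map $(e,\bar e)\mapsto\nabla q_\tau$ is given by a fixed invertible $2\times2$ matrix, and $\nabla q_\tau=(\xi-v,\bar v-\bar\xi)$. This proves (9).

Introduce the coordinates

$$a=s(e-\tau v),\qquad b=e+v,\tag{11}$$

and define $\bar a,\bar b$ from $\bar e,\bar v$ in the same way. Let $Q(a,b)=\|a\|^2+\|b\|^2-6\langle a,b\rangle$. Since $s+1/s=6$,

$$Q(a,b)=\langle b-a/s,\ b-sa\rangle=(1+\tau)(1-s^2)\big(\langle v,e\rangle+\rho_\tau\|v\|^2\big).\tag{12}$$

Part 3 of Lemma 1, together with $\ell_\tau\le1$, gives in both variants

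$$\langle a-\bar a,\ b-\bar b\rangle\ge0.\tag{13}$$

Next, define $r_1=\bar b+a$ and $r_2=b-\bar a-2a$. We claim that

$$r_1=\bar\xi-\tau s\,\xi,\qquad r_2=(1+2\tau s)\,\xi+\tau s\,\bar\xi.\tag{14}$$

For $\tau=0$, relation (3) gives $\xi=v+(1-2s)e-s\bar e$ and $\bar\xi=\bar v+\bar e+se$. This is (14).

For $\tau=1$, write $U=e-s\bar e$ and $W=\bar e+se$. Then

$$\xi=v+\frac{U-2sW}{12s},\qquad\bar\xi=\bar v+\frac{sU+2W}{12s}.$$

Using (3), we obtain $\bar\xi-s\xi=\bar v-sv+W=r_1$. Moreover $\frac13(2U-sW)=(1-2s)e-s\bar e$, so

$$(1+2s)\xi+s\bar\xi=(1+2s)v+s\bar v+\tfrac13(2U-sW)=r_2.$$

This proves (14).

Expanding both sides verifies the identity

$$Q(a,b)+Q(\bar a,\bar b)+2\langle a-\bar a,b-\bar b\rangle=\|r_1\|^2+\|r_2\|^2-4\langle r_1,a+\bar a\rangle.\tag{15}$$

By (9), (11) and (14), its right side is at most an absolute multiple of $\eta(R+\eta)$. Thus (12) and (13) imply, for an absolute constant $C'$,

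$$\langle v,e\rangle+\langle\bar v,\bar e\rangle\le-\rho_\tau R^2+C'\eta(R+\eta).$$

Subtract this inequality from part 2 of Lemma 1 and use $\rho_\tau-\rho\ge\delta$. The result is

$$\langle v+\bar v,c-z^*\rangle\ge\delta R^2-C'\eta(R+\eta).$$

Young's inequality now gives (10), after enlarging $C_0$ if necessary. □

Proposition 1 does not use regularity. However, descent on $P$ is guaranteed to reach a nearly stationary pair only if $P$ is bounded below. We obtain such a bound from the existence of solutions to the nonmonotone proximal subproblems. The algorithm never computes these solutions.

**Lemma 2.** *Suppose that Assumptions 1–3 hold, and let $\nu>0$ satisfy $\nu\rho<1$. Then $T+\nu I$ is onto $\mathbb R^d$.*

*Proof.* If $\mathcal Z$ is compact, then $p\in T(z)+\nu z$ is a variational inequality with a continuous map on a compact convex set. It has a solution for every $p$ by Brouwer's theorem.

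In the other case, let $\Pi$ be the projection onto $\mathcal Z$. For $\zeta\in\mathbb R^d$, put

$$z=\Pi\zeta,\qquad v=F(z)+\zeta-z\in T(z),\qquad \Phi(\zeta)=v+\nu(z-z^*).$$

It suffices to show that the continuous map $\Phi$ is onto. By (2), $\langle v,\Phi(\zeta)\rangle\ge(1-\nu\rho)\|v\|^2$. Hence $\|v\|$, and then also $\|z-z^*\|$, is bounded by a constant times $\|\Phi(\zeta)\|$. Since $z^*$ is interior, $F(z^*)=0$ and $\|F(z)\|\le L\|z-z^*\|$. As $\zeta-z^*=(z-z^*)+v-F(z)$, there is $\mu>0$ such that

$$\|\Phi(\zeta)\|\ge\mu\|\zeta-z^*\|\qquad\text{for all }\zeta.\tag{16}$$

The map $\Phi$ vanishes at $z^*$ and is differentiable there. Its derivative $J$ is nonsingular by (16). Consider the homotopy $\Phi_t(h)=\Phi(z^*+th)/t$ for $0<t\le1$, with $\Phi_0(h)=Jh$. It is continuous and satisfies $\|\Phi_t(h)\|\ge\mu\|h\|$.

Given $p$, take a ball centered at the origin with radius larger than $\|p\|/\mu$. The homotopy avoids $p$ on its boundary. The Brouwer degree of $\Phi_1$ at $p$ therefore equals $\operatorname{sign}\det J\ne0$, so $p$ is attained. □

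**Proposition 2.** *Under Assumptions 1–3, for all $u\in\mathcal Z$ and $c\in\mathbb R^d$,*

$$P(u,c)\ge-\frac{1}{2\delta}\|c-z^*\|^2.$$

*Proof.* For $z'\in\mathcal Z$ and $v'\in T(z')$, let $e'=z'-c$ and define $a',b'$ by (11). Then

$$b'-a'=(1+\tau s)v'+(1-s)e'.$$

The number $\nu=(1-s)/(1+\tau s)$ satisfies $\nu\rho_\tau<1$. By Lemma 2, we can choose $(z',v')$ so that $b'-a'$ is any prescribed vector.

*Case $\tau=0$.* Weak convexity-concavity and the definition of the normal cone give

$$\Psi(z,z')\ge\langle F(z'),z-z'\rangle-\tfrac\ell2\|z-z'\|^2\ge\langle v',e-e'\rangle-\tfrac12\|e-e'\|^2.$$

Take $w=z'$ in (6), add $q_0(e,e')$, and use (3). This yields

$$sP(u,c)\ge\langle b'-a',se\rangle-\langle a',b'\rangle-\|se\|^2.$$

If we choose $b'-a'=2se$, the right side equals $\frac14Q(a',b')$.

*Case $\tau=1$.* Apply the quadratic bounds for $f$ around $z'$ at both cross points. Since $L\le1$,

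$$\Psi(z,\bar z)\ge\langle v',e-\bar e\rangle-\tfrac12\|e-e'\|^2-\tfrac12\|\bar e-e'\|^2.$$

By (5), the pair $(u,c)$ determines $U=e-s\bar e$, while $W=\bar e+se$ ranges over $\mathbb R^d$ as $w$ does. Substitute $e=(U+sW)/(6s)$ and $\bar e=(W-sU)/(6s)$, and add $q_1$. We get

$$6s\,G\ge\langle b'-a',U\rangle-\tfrac14\|U\|^2+\langle sb'+a'/s,W\rangle-\|W\|^2-6s\|e'\|^2.$$

Choose $b'-a'=U/2$ and then $W=\frac12(sb'+a'/s)$. Since $e'=\frac12(b'+a'/s)$, the right side becomes

$$\|b'-a'\|^2-\tfrac14\big(\|a'\|^2+\|b'\|^2+10\langle a',b'\rangle\big)=\tfrac34Q(a',b').$$

In both cases, $P(u,c)\ge Q(a',b')/(4s(1+\tau))$. By (12), (3) and (2),

$$P(u,c)\ge\sqrt2\big(\langle v',e'\rangle+\rho_\tau\|v'\|^2\big)\ge\sqrt2\big(\delta\|v'\|^2-\|v'\|\,\|c-z^*\|\big)\ge-\frac{\sqrt2}{4\delta}\|c-z^*\|^2.$$

This implies the claim. □

**Remark 1.** Bounding a gap function from below through a point on the graph of a monotone operator is the idea behind the function of Fitzpatrick (1988). The normal map and the degree argument in Lemma 2 are also standard tools (Facchinei and Pang, 2003). Assumption 3 is used only through Lemma 2.

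The following games lie in the new range, and none of them satisfies (2) with $\rho L<1$.

**Example 1.**

1. *(Unconstrained.)* Let $f(z)=\sum_i\pm\phi_i(\langle o_i,z\rangle)$, where $(o_i)$ is an orthonormal basis, $\phi_i\in C^2$, $|\phi_i''|\le1$ and $t\phi_i'(t)\ge0.95\,t^2$. Then $F$ is $1$-Lipschitz and $\|F(z)\|\ge0.95\|z\|$, so (2) holds with $\rho=1/0.95<\rho_1$. Let one $o_i$ lie in the $x$-space and carry a minus sign. Along this direction $F(z)$ is opposite to $z$, which forces $\rho L\ge1$. Each $\phi_i''$ may change sign, so $\nabla f$ need not be injective.

2. *(Compact.)* We use a slow rotation, as in Su et al. (2026, Example 2.9). On $[-1,1]^2$, let $f=\frac12(x^2-y^2)\cos\vartheta+xy\sin\vartheta$ with $\vartheta=\chi(\sigma\log\|z\|)$. Here $\chi$ is smooth, equals $\pi$ on $(-\infty,-1]$, and vanishes on $[0,\infty)$. Then $L=1+O(\sigma)$ and $\|F(z)\|\ge(1-O(\sigma))\|z\|$, while $F(z)=z$ on the boundary. Hence (2) holds with $\rho=1+O(\sigma)$, and $\rho L<\rho_0$ for small $\sigma>0$. Near the unique FNE we have $F(z)=-z$, so again $\rho L\ge1$.

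## 3 PROPOSED ALGORITHM AND THEORETICAL ANALYSIS

### 3.1 Preliminaries

The gradient of $G$ is Lipschitz on $\mathcal Z\times\mathcal Z\times\mathbb R^d$ with constant $K=L+4$. We write $p=(u,c)$ and $G(p,w)=G(u,w,c)$, and we set

$$\alpha=\delta/K^2,\qquad\omega=\delta^2/K^2.$$

We need three standard estimates for a strongly concave inner problem.

**Lemma 3.** *Suppose that Assumption 1 holds. Let $p,p'\in\mathcal Z\times\mathbb R^d$, $w\in\mathcal Z$ and $t=\|w-B(p)\|$. Then:*

1. $\|B(p')-B(p)\|\le(K/\delta)\|p'-p\|$.
2. $P(p')\le P(p)+\langle\nabla_pG(p,w),p'-p\rangle+Kt\|p'-p\|+(2K^2/\delta)\|p'-p\|^2$.
3. $\|\Pi(w+\alpha\nabla_wG(p,w))-B(p)\|^2\le(1-\omega)t^2$.

*Proof.* Write $B=B(p)$ and $B'=B(p')$. Strong concavity and the two optimality conditions give

$$\delta\|B-B'\|^2\le\langle\nabla_wG(p,B')-\nabla_wG(p',B'),B-B'\rangle,$$

which proves part 1. For part 2, smoothness gives

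$$P(p')=G(p',B')\le G(p,B')+\langle\nabla_pG(p,B'),p'-p\rangle+\tfrac K2\|p'-p\|^2.$$

Now use $G(p,B')\le P(p)$ and $\|B'-w\|\le t+(K/\delta)\|p'-p\|$.

For part 3, the point $B$ is fixed by the projected step. By nonexpansiveness of $\Pi$, the squared distance to $B$ is multiplied by at most $1-2\alpha\delta+\alpha^2K^2=1-\omega$. □

### 3.2 Algorithm

Each iteration takes one projected ascent step in $w$ and one projected descent step in $u$. It then moves the anchor in the direction supplied by Proposition 1.

---

**Algorithm 1: Reflected Nikaido-Isoda Descent**

**Input:** $z^{\rm in}\in\mathcal Z$, variant $\tau$, stepsizes $\alpha,\beta,\gamma$, number of iterations $N$.

Set $c^0=\Pi(z^{\rm in}-F(z^{\rm in}))$. Let $(u^0,w^0)$ correspond to $z=\bar z=c^0$ under (5).

**For** $k=0,\dots,N-1$, with the gradients of $G$ taken at $(u^k,w^k,c^k)$:

1. Set $u^{k+1}=\Pi(u^k-\beta\nabla_uG)$ and $n=(u^k-u^{k+1})/\beta-\nabla_uG$.
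2. Set $w^{k+1}=\Pi(w^k+\alpha\nabla_wG)$ and $\bar n=(w^k-w^{k+1})/\alpha+\nabla_wG$.
3. Form $(z,\bar z)$ from $(u^{k+1},w^{k+1})$ by (5). Compute $v^k,\bar v^k,R_k$ by (7).
4. Set $c^{k+1}=c^k-\gamma(v^k+\bar v^k)$.

**Output:** the cross point $\hat z=(x,\bar y)$ of an iteration with the smallest $R_k$.

---

The projections guarantee that $n$ and $\bar n$ are normal vectors at the new points. Step 3 evaluates $\nabla f$ at the two cross points. These values are reused in the next iteration, because the anchor enters $G$ only through $q_\tau$. The total cost is $2N+2$ gradient evaluations.

**Remark 2.** The anchor update follows the separating hyperplane principle of Solodov and Svaiter (1999). The treatment of the inner variable follows the two-timescale analysis of Lin et al. (2020). The new ingredients are the function (6) and Propositions 1 and 2.

### 3.3 Theoretical Analysis

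We state the main result for the original, unscaled payoff.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\tau=0$, or let $\tau=1$ and $\mathcal Z=\mathbb R^d$. Assume that $\rho\ell_\tau<\rho_\tau$, and choose $\lambda,\delta$ as in (4). There are stepsizes and a constant $C_*$, depending only on $\delta$ and $L/\lambda$, such that Algorithm 1 applied to $f/\lambda$ satisfies*

$$\operatorname{res}(\hat z)^2\le\frac{C_*\lambda^2\|z^{\rm in}-z^*\|^2}{N}\qquad\text{for every }N\ge1.$$

*Proof.* By scaling we may assume $\lambda=1$. Take $\alpha=\delta/K^2$, and for now let $\beta,\gamma\in(0,1]$ be arbitrary. Fix an iteration, drop its index, and mark the next iterate by $+$. Put

$$g=\|u^+-u\|/\beta,\qquad t=\|w-B(u,c)\|,\qquad R=R_k.$$

In Steps 1 and 2, the letter $C$ denotes constants that depend only on $K$ and $\delta$. In particular, they do not depend on $\beta$ or $\gamma$.

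*Step 1: the stationarity error.* Part 3 of Lemma 3 gives $\|w^+-w\|\le2t$. Let $\eta$ be the error (8) at $(u^+,w^+,c)$. By the definitions of $n$ and $\bar n$, the vector in (8) equals

$$\Big(\frac{u-u^+}{\beta},\ \frac{w-w^+}{\alpha}\Big)$$

up to a difference of gradients of $G$, whose norm is at most $K(\beta g+2t)$. Therefore

$$\eta\le C(g+t).\tag{17}$$

The gradient $\nabla_cG$ is a fixed linear function of $(e,\bar e)$. Apply (9) at $(u^+,w^+,c)$ and then move back to $(u,w,c)$. This gives

$$\|\nabla_cG(u,w,c)\|\le C(R+g+t).\tag{18}$$

We also have $\|c^+-c\|\le\sqrt2\gamma R$, and hence $\|p^+-p\|\le\beta g+\sqrt2\gamma R$.

*Step 2: three recursions.* Proposition 1 at $(u^+,w^+,c)$ and (17) give

$$\|c^+-z^*\|^2\le\|c-z^*\|^2-\gamma\delta R^2+2\gamma^2R^2+C\gamma(g^2+t^2).\tag{19}$$

The projection in the update of $u$ implies $\langle\nabla_uG,u^+-u\rangle\le-\beta g^2$. Insert this and (18) into part 2 of Lemma 3. Using $K\beta tg\le\frac\beta2g^2+\frac{K^2}2\beta t^2$, we obtain

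$$P(p^+)\le P(p)-\tfrac\beta2g^2+C\beta t^2+C\beta^2g^2+C\gamma(R^2+g^2+t^2).\tag{20}$$

Parts 1 and 3 of Lemma 3 give $t^+\le\sqrt{1-\omega}\,t+(K/\delta)\|p^+-p\|$. By Young's inequality and $\gamma\le1$,

$$(t^+)^2\le(1-\tfrac\omega2)t^2+C\beta^2g^2+C\gamma R^2.\tag{21}$$

*Step 3: the potential.* Fix one constant $C\ge1$ for which (19)–(21) all hold. Choose

$$\beta=\frac{\omega}{8C},\qquad\theta=\frac{\delta}{8C},\qquad\gamma=\frac{\theta\beta}{8C}.$$

Let $E=P(p)+t^2$. Adding (20) and (21) gives

$$E^+\le E-\tfrac\beta4(g^2+t^2)+2C\gamma(R^2+g^2+t^2).$$

Define $V=\|c-z^*\|^2+\theta E$. Combining the last inequality with (19), and using $\gamma\le\delta/8$, we find

$$V^+\le V-\big(\tfrac34\delta-2\gamma\big)\gamma R^2-\big(\tfrac14\theta\beta-2C\gamma\big)(g^2+t^2)\le V-\tfrac12\gamma\delta R^2.$$

Proposition 2 and $\theta\le\delta$ imply $V\ge0$ at every iteration. Consequently,

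$$\sum_{k=0}^{N-1}R_k^2\le\frac{2V^0}{\gamma\delta}.\tag{22}$$

*Step 4: the initial value.* Let $D=\|z^{\rm in}-z^*\|$. The constants hidden below depend only on $K$ and $\delta$. Since $z^*=\Pi(z^*-F(z^*))$, we have $\|c^0-z^*\|\le(1+L)D$. The projection that defines $c^0$ gives

$$\langle F(z^{\rm in}),c^0-z^*\rangle\le\langle z^{\rm in}-c^0,c^0-z^*\rangle.$$

By the Lipschitz continuity of $F$, it follows that $\langle F(z^*),c^0-z^*\rangle\le O(D^2)$.

Let $(p^*,w^*)$ correspond to $z=\bar z=c=z^*$. Since $z^*$ is an FNE, $B(p^*)=w^*$ and $P(p^*)=0$. At this point $\nabla_cG=0$. Moreover, $\nabla_uG$ equals $F(z^*)$ for $\tau=0$ and vanishes for $\tau=1$.

Parts 1 and 2 of Lemma 3 now give $t^0=O(D)$ and $P(p^0)\le O(D^2)$. Hence $V^0=O(D^2)$. The theorem follows from (22) and part 1 of Lemma 1. □

Taking $\ell=L$ gives the statements in Table 1.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $\rho L\le\kappa$, and that one of the following is true:*

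1. *$\mathcal Z$ is compact and $\kappa<(4+3\sqrt2)/8$.*
2. *$\mathcal Z=\mathbb R^d$, $F$ is differentiable at $z^*$, and $\kappa<3\sqrt2/4$.*

*Then an $\epsilon$-FNE is found with at most $C_\kappa(1+L^2\|z^{\rm in}-z^*\|^2/\epsilon^2)$ gradient evaluations, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Use $\tau=0$ in the first case and $\tau=1$ in the second. Choose $\delta\in(0,1)$ such that $\kappa\le(1-\delta)(\rho_\tau-\delta)$, and set $\lambda=L/(1-\delta)$. Then (4) holds and Theorem 1 applies. □

The bound involves neither the dimension nor the diameter of $\mathcal Z$, and it is uniform across $\rho L=1$. Our constant does grow without bound as $\kappa$ approaches $\rho_\tau$.

## 4 LOWER BOUNDS

Assumption 3 contributes no parameter to Theorem 1, so one might suspect that it can be removed. We show that it cannot, even if only one coordinate is unbounded. We call an oracle *local* if its answer at a point depends only on the restriction of $f$ to an arbitrarily small neighborhood of that point. This includes values, gradients and any higher derivatives that exist.

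**Theorem 2.** *Let $L,D,\epsilon>0$ and $\mathcal X=\mathbb R$. Let $\mathcal Y$ be either $\mathbb R^m$ or its centered ball of radius $D$. Consider a randomized algorithm that makes at most $N$ queries to a local oracle. Suppose that it returns an $\epsilon$-FNE with probability at least $1/2$ on every game that satisfies Assumptions 1 and 2 with $\rho=1/L$ and $\|z^*\|\le D$. Then*

$$N+1\ge\frac12\Big(\frac{LD}{8\epsilon}\Big)^m.$$

*This remains true if the FNE is promised to be unique.*

*Proof.* Put $r=2\epsilon/L$ and define

$$\psi(x)=\int_x^\infty(r-|t|)_+\,dt,\qquad A(t)=\begin{cases}t^2/(8r^2),&0\le t\le2r,\\ 1-(4r-t)^2/(8r^2),&2r\le t\le4r,\\ 1,&t\ge4r.\end{cases}$$

For $\|y^*\|\le D$, let $h(y)=A(\|y-y^*\|)$. Direct computation shows that

$$0\le\psi\le r^2,\qquad0\le h\le1,\qquad\|\nabla h\|^2\le\frac{h}{2r^2},\qquad\|\nabla^2h\|\le\frac1{4r^2}\ \text{ a.e.}$$

The hard payoff is $Lf$, where

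$$f(x,y)=\tfrac12x|x|-\psi(x)h(y).$$

The gradient of $f$ is locally Lipschitz and is given by

$$\partial_xf=|x|+(r-|x|)_+\,h(y),\qquad\nabla_yf=-\psi(x)\nabla h(y).$$

*Lipschitz constant.* The $yy$ block of the Hessian has norm at most $1/4$. For $|x|>r$, the $xx$ entry is $\pm1$ and the mixed block vanishes. For $0<|x|<r$, the $xx$ entry has modulus $1-h$ and the mixed block has norm at most $\sqrt{h/2}$. In this last case, the Hessian form in a direction $(d_x,d_y)$ has modulus at most

$$(1-h)d_x^2+2\sqrt{h/2}\,|d_x|\|d_y\|+\tfrac14\|d_y\|^2\le d_x^2+\tfrac34\|d_y\|^2.$$

Thus $\|\nabla^2f\|\le1$ almost everywhere, and $\nabla f$ is $1$-Lipschitz.

*Weak Minty condition.* The derivative $\partial_xf$ vanishes only at $z^*=(0,y^*)$, where the whole gradient vanishes. Hence $z^*$ is the unique FNE. Every $v\in T(z)$ has the form $(\partial_xf,\ \psi\nabla h+n)$ with $n\in N_{\mathcal Y}(y)$. Both $\psi\nabla h$ and $n$ have nonnegative inner product with $y-y^*$. Since $\partial_xf\ge|x|$,

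$$\langle v,z-z^*\rangle\ge x\,\partial_xf\ge-(\partial_xf)^2\ge-\|v\|^2.$$

Therefore $Lf$ satisfies Assumptions 1 and 2 with $\rho=1/L$.

*Hiding the solution.* Where $\|y-y^*\|>4r$, the payoff equals $L(\frac12x|x|-\psi(x))$, which does not depend on $y^*$. The residual there is at least $L\max(|x|,r)\ge2\epsilon$.

Fix the random seed and run the algorithm on this background payoff for at most $N$ queries. Its queries and its output, if any, form at most $N+1$ points. Now draw $y^*$ uniformly from the ball of radius $D$. With probability at least $1-(N+1)(4r/D)^m$, the $y$-part of each of these points is farther than $4r$ from $y^*$. In that event the run on $Lf$ is identical, and its output is not an $\epsilon$-FNE. Averaging over the seed gives $(N+1)(4r/D)^m\ge1/2$. □

The hard instance violates both alternatives in Assumption 3. The set $\mathcal X$ is unbounded, and $f(\cdot,y^*)=\frac12x|x|$ is not twice differentiable at the solution.

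The zero-sum structure is also necessary in the unconstrained result. The following statement is the classical stagnation of Krylov methods on orthogonal matrices (see Nachtigal et al., 1992), written as a game. We include it for comparison.

**Proposition 3.** *Consider the unconstrained general-sum games on $\mathbb R^m\times\mathbb R^m$ with losses $L\langle x,Oy-b\rangle$ and $L\langle y,x\rangle$, where $O$ is orthogonal and $\|b\|=D>0$. Their operator $F(x,y)=L(Oy-b,\,x)$ is $L$-Lipschitz and satisfies (2) with $\rho=1/L$ and $\|z^*\|=D$. For every deterministic algorithm that uses at most $m-2$ evaluations of $F$, there is such a game on which its output satisfies $\|F(\hat z)\|\ge LD$.*

*Proof.* We have $\|F(z)\|=L\|z-z^*\|$, so (2) follows from the Cauchy-Schwarz inequality. The $y$-parts of the queries and the output span at most $m-1$ dimensions. Define $O$ on this span, as it grows, to be an isometry into $b^\perp$. At the end, extend it to an orthogonal matrix. Then $\|O\hat y-b\|\ge\|b\|$. □

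## 5 CONCLUSION

The value $\rho L=1$ is the exact tractability threshold for unconstrained weak Minty games when only a Lipschitz gradient is assumed. It is not the threshold for zero-sum games on compact sets, or for unconstrained zero-sum games that are twice differentiable at the solution. In these two settings, the stationary points of a reflected RNI function provide the separating half-spaces that a nonmonotone proximal step would provide, and gradient descent can find them.

We have not determined the exact threshold for regular games. The constants $(4+3\sqrt2)/8$ and $3\sqrt2/4$ come from an argument with two cross points, and formulations with more points may improve them. Our analysis also assumes exact gradients, so the stochastic case remains to be studied.
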